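# Minimum number of mixing layers for universal approximation at minimum width

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of width $\max\{d_x,d_y,2\}$ with a squashable activation function are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$. We ask how often the neurons of such a network must exchange information, that is, how many weight matrices between hidden layers must be non-diagonal. We show that three such *mixing layers* suffice for every piecewise $C^1$ squashable activation function, independently of the dimensions, the target and the accuracy. This constant is optimal. If $d_x=d_y\ge3$, the minimum number of mixing layers is exactly three for tanh, Sigmoid and Softplus, exactly two for leaky-ReLU, and infinite for ReLU. For non-affine analytic activation functions with positive derivative, the sign of the Schwarzian derivative decides between two and three.

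## 1 Introduction

A basic aim of the theory of neural networks is to identify the resources that universal approximation requires. One hidden layer is enough if its width is unrestricted (Cybenko, 1989; Leshno et al., 1993). If the depth is unrestricted instead, a bounded width is enough, and the smallest such width for $L^p$ approximation is known for most activation functions in use.

Shin et al. (2025) derived this minimum width from a property of networks of width one. They call an activation function *squashable* if, roughly, such networks approximate the identity and the binary step function. Their approximator runs several width-one networks side by side and repeatedly recombines the outputs. The number of recombinations tends to infinity as the error tends to zero.

It is natural to ask whether this is necessary: **how many times must parallel width-one networks communicate to be universal at the minimum width?** We show that the answer is a small absolute constant. Unlike the minimum width, this constant distinguishes between common activation functions.

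### 1.1 Related works

Early bounds on the minimum width are due to Lu et al. (2017), Hanin and Sellke (2017), and Kidger and Lyons (2020). Park et al. (2021) obtained the first exact value by encoding the input as a scalar, a scheme that we also use. For $L^p$ approximation on a cube, the value $\max\{d_x,d_y,2\}$ was established for leaky-ReLU by Cai (2023), for ReLU and its variants by Kim et al. (2024), and for squashable functions by Shin et al. (2025). When $d_x=d_y=1$, the lower bound assumes monotonicity. Rochau et al. (2024) gave an explicit coding construction for leaky-ReLU. These works do not determine the number of non-diagonal layers needed. Chen et al. (2026) study weight matrices that are diagonal plus low rank, which limits the interaction within each layer but allows it in every layer.

A bounded number of interactions is known to suffice when the univariate nonlinearities are chosen freely (Kolmogorov, 1957) or the activation function is specially designed (Maiorov and Pinkus, 1999; Cheng et al., 2026). Similarly, three affine couplings, each containing arbitrary multivariate networks, suffice for approximating distributions (Koehler et al., 2021). In our problem, the only available nonlinearities are width-one networks of a prescribed activation function. For leaky-ReLU, these approximate all monotone continuous functions (Duan et al., 2022). For tanh, they cannot approximate even a staircase with two steps. The main work of this paper concerns activation functions of the second kind.

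### 1.2 Summary of contributions

We prove that at most three mixing layers are needed at width $\max\{d_x,d_y,2\}$ for every piecewise $C^1$ squashable function (Theorem 1). For this class, this strengthens the upper bound of Shin et al. (2025). The key step is that the difference of two width-one networks can uniformly approximate any continuous function on an interval.

We then prove matching lower bounds. The main one (Theorem 2) shows that a nonpositive Schwarzian derivative costs one additional mixing layer when $d_x\ge\max\{d_y,3\}$. Table 1 collects the results. One entry remains undetermined, and it occurs only for $d_x\ge4$.

**Table 1.** Minimum number of mixing layers at width $\max\{d_x,d_y,2\}$.

| Dimensions | leaky-ReLU | tanh, Sigmoid, Softplus | ReLU |
|---|:-:|:-:|:-:|
| $d_x=d_y=1$ | 0 | 0 | $\infty$ |
| $d_x=1<d_y$, or $(d_x,d_y)=(2,1)$ | 1 | 1 | $\infty$ |
| $d_x\ge3$ and $d_y<d_x$ | 1 | 2 | $\infty$ |
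| $d_x=d_y\ge3$ | 2 | 3 | $\infty$ |
| $d_x<d_y<2d_x-2$ | 2 | 2 or 3 | $\infty$ |
| $d_x\ge2$ and $d_y\ge2d_x-2$ | 2 | 2 | $\infty$ |

### 1.3 Organization

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the two theorems, and Section 6 concludes. The technical lemmas are proved in the appendices.

## 2 Problem setup and notations

Fix $p\in[1,\infty)$. We write $[n]=\{1,\dots,n\}$, $\iota(x)=x$, and $e_i$ for the standard basis vectors. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set. Given vectors $b_j$ and a set $S$ of indices, we put $b_S=\sum_{j\in S}b_j$.

A *Möbius function* has the form $(ax+b)/(cx+d)$ with $ad\ne bc$. A continuous function is *piecewise $C^1$* if every compact interval is a finite union of closed intervals on each of which it is $C^1$. The Schwarzian derivative is
$$\mathsf Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2=-\frac{2q''}{q},\qquad q=|g'|^{-1/2}.$$

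### 2.1 Mixing layers, chains and blocks

A $\sigma$ network of width $w$ is a map $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$, where the $A_\ell$ are affine, all hidden layers have dimension $w$, and $\sigma$ acts coordinatewise. For $1<\ell<L$, we call $A_\ell$ a *mixing layer* if its matrix is not diagonal. The input and output maps $A_1,A_L$ are unrestricted.

Let $w_*=\max\{d_x,d_y,2\}$. We define $m_\sigma$ as the least $m$ such that $\sigma$ networks of width $w_*$ with at most $m$ mixing layers are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$. If no such $m$ exists, $m_\sigma=\infty$.

A *chain* is a function $\mathbb R\to\mathbb R$ that is affine or is a $\sigma$ network of width one. A *block* of width $w$ is a map
$$x\mapsto A'\big(g_1(A(x)_1),\dots,g_w(A(x)_w)\big)$$
with affine maps $A,A'$ and chains $g_i$. A network with at most $m$ mixing layers is a composition of $m+1$ blocks: cut it at the mixing layers, and insert identity blocks if necessary.

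## 3 Main results

### 3.1 Squashable, flexible and rigid functions

We recall the definition of Shin et al. (2025). Here $\mathrm{Step}$ is the indicator function of $[0,\infty)$.

**Definition 1.** A continuous function $\sigma$ is *squashable* if the following hold.

- It is continuously differentiable, with nonzero derivative, at some point.
- For every compact $\mathcal K\subset\mathbb R$ and $\varepsilon,\zeta>0$, some $\sigma$ network of width one is strictly increasing on $\mathcal K$, maps $\mathcal K$ into $[0,1]$, and is within $\varepsilon$ of $\mathrm{Step}$ on $\mathcal K\setminus(-\zeta,\zeta)$.

Every non-affine analytic function is squashable, as are leaky-ReLU and HardSwish (Shin et al., 2025, Lemmas 4 and 5). We distinguish two further properties. For $N\in\mathbb N$ and $\gamma\in(0,1/2)$, let
$$I_k=\Big[\frac{k+\gamma}N,\frac{k+1-\gamma}N\Big],\qquad k=0,\dots,N-1.$$

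**Definition 2.** A function $\sigma$ is *flexible* if for all $N$, $\gamma$ and $\varepsilon>0$, there is a chain $g$ with $|g-k|\le\varepsilon$ on each $I_k$.

**Definition 3.** A function $\sigma$ is *rigid* if it is $C^1$, $\sigma'>0$, and $(\sigma')^{-1/2}$ is convex.

### 3.2 Minimum number of mixing layers

Let
$$m_*=\mathbf 1[d_x\ge2]+\mathbf 1[d_y=w_*]\in\{0,1,2\}.$$

**Theorem 1.** *Let $\sigma$ be piecewise $C^1$ and squashable. Then $m_\sigma\le m_*+1\le3$. If $\sigma$ is flexible or $w_*\ge2d_x-2$, then $m_\sigma\le m_*$. If $\sigma$ is monotone, then $m_\sigma\ge m_*$.*

The next theorem shows that the additional layer cannot be removed in general.

**Theorem 2.** *Let $\sigma$ be rigid and squashable. If $d_x\ge\max\{d_y,3\}$, then $m_\sigma=m_*+1$.*

ReLU has the same minimum width as these functions, but it is not squashable, and Theorem 1 fails for it.

**Proposition 3.** *For any fixed $w$ and $m$, ReLU networks of width $w$ with at most $m$ mixing layers are not dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$.*

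*Proof.* By induction on the depth, a ReLU chain is an affine function of the nearest-point projection onto a closed, possibly unbounded, interval. It therefore has at most two breakpoints. Hence the network has at most $n=(2w+1)^{m+1}$ affine pieces on any segment. On each unit segment parallel to $e_1$, it is affine on an interval of length $1/n$. Its $L^p$ distance from $x_1^2e_1$ is thus bounded below in terms of $n$ and $p$. ∎

### 3.3 Verifying flexibility and rigidity

For a $C^3$ function with $\sigma'>0$, rigidity means $\mathsf S\sigma\le0$. The functions tanh, Sigmoid and Softplus are rigid, since $(\sigma')^{-1/2}$ equals $\cosh x$, $2\cosh(x/2)$ and $\sqrt{1+e^{-x}}$, respectively.

A *corner* of $\sigma$ is a point where the one-sided derivatives exist, differ, and have a positive product. Leaky-ReLU has a corner. The following lemma is proved in Appendix A.

**Lemma 4.** *A continuous function $\sigma$ is flexible if it has a corner. It is also flexible if $\mathsf S\sigma$ takes both signs at points near which $\sigma$ is $C^3$ and $\sigma'\neq0$.*

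**Corollary 5.** *Let $\sigma$ be non-affine and analytic with $\sigma'>0$, and let $d_x=d_y\ge3$. Then $m_\sigma=3$ if $\mathsf S\sigma\le0$ everywhere, and $m_\sigma=2$ otherwise.*

*Proof.* The first case follows from Theorem 2. If $\mathsf S\sigma\ge0$ held everywhere, $(\sigma')^{-1/2}$ would be positive and concave on $\mathbb R$, hence constant. So $\mathsf S\sigma$ takes both signs in the second case, and Lemma 4 and Theorem 1 apply. ∎

## 4 Proof of Theorem 1

In this section $\sigma$ is piecewise $C^1$ and squashable, and all blocks have width $w=w_*$.

### 4.1 Upper bounds

We work with chains close to the identity, viewed as short-time flows. Flows are also used in approximation by Li et al. (2023) and Duan et al. (2022).

**Definition 4.** For an open interval $I$, let $\mathcal W(I)$ be the set of $v\in C(I)$ with the following property: for every compact interval $\mathcal K\subset I$, there are chains $g_\eta$ such that
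$$g_\eta=\iota+\eta v+o(\eta)\quad\text{uniformly on }\mathcal K\text{ as }\eta\downarrow0.$$
A *generator near $\mathcal K$* is an element of $\mathcal W(I)$ for some open $I\supset\mathcal K$.

The negative of a generator need not be a generator. Differences of generators, however, are unrestricted.

**Lemma 6.** *For every compact interval $\mathcal K$, sums of generators near $\mathcal K$ are generators near $\mathcal K$, and differences of such generators are dense in $C(\mathcal K)$.*

The proof is in Appendix A. We say that a map on a compact set *costs $k$ blocks* if it is a uniform limit of compositions of $k$ blocks. Costs add under composition, as one sees by approximating the outer map first.

A map that costs $k\ge1$ blocks is a uniform limit of networks with at most $k-1$ mixing layers. Indeed, if $\sigma'(z)\ne0$, the single neuron $(\sigma(z+rx)-\sigma(z))/(r\sigma'(z))$ tends to $\iota$ locally uniformly as $r\to0$. Appending such neurons gives all chains of a block the same positive depth.

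**Lemma 7.** *Let the $\varphi_i$ be continuous functions of one variable.*

1. *On a compact interval, $x\mapsto(x,\varphi_2(x),\dots,\varphi_w(x))$ costs one block.*
2. *For $2\le d\le w$, the map $x\mapsto x_d+\sum_{i<d}\varphi_i(x_i)$ on $[0,1]^d$ costs two blocks. It costs one block if $w\ge2d-2$.*

*Proof.* By Lemma 6, we may assume that $\varphi_i=v_i^+-v_i^-$ for generators $v_i^\pm$.

For the first claim, $v_1=\sum_{k\ge2}v_k^-$ is a generator, and so is $v_i=v_1+\varphi_i$ for $i\ge2$. Take chains $g_i=\iota+\eta v_i+o(\eta)$. As $\eta\downarrow0$, the block
$$\big(g_1,\ (g_2-g_1)/\eta,\ \dots,\ (g_w-g_1)/\eta\big)$$
converges to the required map.

For the second claim, take chains $g_i^\pm=\iota+\eta v_i^\pm+o(\eta)$ on a neighborhood of $[0,1]$. Let the $d$-th chain be the identity, applied to $z=x_d\mp\eta^{-1}\sum_{i<d}x_i$. Then
$$\Big(g_1^\pm(x_1),\dots,g_{d-1}^\pm(x_{d-1}),\ z\pm\eta^{-1}\sum_{i<d}g_i^\pm(x_i)\Big)\to\Big(x_1,\dots,x_{d-1},\ x_d\pm\sum_{i<d}v_i^\pm(x_i)\Big)$$
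uniformly on $[0,1]^{d-1}\times\mathbb R$. We compose the two limit maps and keep the last coordinate. If $w\ge2d-2$, we instead use the single block
$$\eta^{-1}\Big(g_1^+(x_1+\eta x_d)-g_1^-(x_1)+\sum_{i=2}^{d-1}\big(g_i^+(x_i)-g_i^-(x_i)\big)\Big).\qquad∎$$

It suffices to approximate a continuous target $f^*$. Let $d=d_x$, and consider the cells $T_\nu=\prod_iI_{\nu_i}$ for $\nu\in\{0,\dots,N-1\}^d$.

**Construction of the encoder.** We need a continuous scalar function $f_{\rm enc}$ that maps the cells to pairwise disjoint sets. If $d=1$, we take $\iota$ and use no block. If $d\ge2$, we take
$$f_{\rm enc}(x)=x_d+\sum_{i<d}\varphi_i(x_i),\qquad\varphi_i=kN^{i-1}\text{ on }I_k.$$
This costs two blocks, or one if $w\ge2d-2$. If $\sigma$ is flexible, we may instead take the single block $\sum_iN^{i-1}g(x_i)$, with $g$ from Definition 2 and $\varepsilon$ small.

**Construction of the decoder.** Choose $c_\nu$ within $1/N$ of the value of $f^*$ at the center of $T_\nu$, so that the first coordinates $c_{\nu,1}$ are distinct. We need a continuous map $f_{\rm dec}$ that equals $c_\nu$ on $f_{\rm enc}(T_\nu)$ and whose coordinates are bounded by $B=\sup|f^*|+1$. Tietze's theorem provides such a map $\psi$.

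If $d_y<w$, we take $f_{\rm dec}=\psi$, which costs one block by Lemma 7. If $d_y=w$, we choose continuous $\chi_i$ with $|\chi_i|\le B$ and $\chi_i(c_{\nu,1})=c_{\nu,i}$, and take
$$f_{\rm dec}=(\psi_1,\ \chi_2\circ\psi_1,\ \dots,\ \chi_w\circ\psi_1).$$
This costs two blocks.

On the cells, $f_{\rm dec}\circ f_{\rm enc}-f^*$ is uniformly small for large $N$. On their complement, which has measure at most $2d\gamma$, its coordinates are bounded by $2B$. The $L^p$ error is therefore arbitrarily small. The number of mixing layers is at most the cost of the encoder plus $\mathbf 1[d_y=w]$. This proves both upper bounds.

### 4.2 Lower bound for monotone functions

We begin with an observation that is also used in Section 5.

**Lemma 8.** *Let $F$ be a composition of $k$ blocks of width $d_y$, with values in $\mathbb R^{d_y}$. Then $\lambda\cdot F=g\circ H$ for a unit vector $\lambda$, a chain $g$, and a scalar composition $H$ of $k-1$ blocks. For $k=1$, $H$ is affine.*

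*Proof.* Choose $\lambda$ orthogonal to all but one column of the output matrix. Then $\lambda\cdot F$ depends on only one chain of the last block. ∎

Let $\sigma$ be monotone and $m_*\ge1$. A network $F$ with fewer than $m_*$ mixing layers is a composition of $m_*$ blocks. Hence $\lambda\cdot F=g\circ H$ for a unit vector $\lambda$ and a monotone $g$, where $H$ is affine if $d_x=1$, and $H(x)=\sum_{j=1}^wh_j(u_j\cdot x)$ if $d_x\ge2$. This follows from Lemma 8 if $d_y=w$, and by taking $\lambda=e_1$ and $g=\iota$ otherwise. We adapt the classical finite-difference obstruction for sums of ridge functions (see Lin and Pinkus, 1993).

If $d_x\ge2$, fix pairwise non-parallel unit vectors $\xi_0,\dots,\xi_w$ in $\operatorname{span}(e_1,e_2)$. Given $H$, choose unit vectors $a_j\perp u_j$ in this plane. Each $a_j$ is orthogonal to at most one $\xi_k$. By compactness, there is $\beta>0$, independent of $H$, such that some $k$ satisfies $|\xi_k\cdot a_j|\ge\beta$ for all $j\in[w]$. If $d_x=1$, put $\xi_k=a_j=\beta=1$. In both cases, for any $M>0$, the vectors $b_j=\pi a_j/(M\xi_k\cdot a_j)$ satisfy
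$$\sum_{S\subset[w]}(-1)^{|S|}H(x+b_S)=0.\tag{1}$$

Fix disjoint cubes $Q_{i,k}\subset[0,1]^{d_x}$ for $i\in[d_y]$ and $0\le k\le w$. Let $f^*=\cos(M\xi_k\cdot x)e_i$ on $Q_{i,k}$, and $f^*=0$ elsewhere. Let $X_{i,k}$ be the set of $x\in Q_{i,k}$ that have distance at least $w\pi/(M\beta)$ from the boundary of this cube and satisfy $\cos(M\xi_k\cdot x)\ge1/2$. Fix $M$ so large that every $X_{i,k}$ has positive measure. The target $f^*$ does not depend on $F$.

Given $F$, take $k$ as above and $i$ with $|\lambda_i|\ge d_y^{-1/2}$. Suppose that $\|F-f^*\|_{L^p}$ is below a small constant independent of $F$. Markov's inequality and a union bound then give $x\in X_{i,k}$ such that $|F-f^*|<d_y^{-1/2}/2$ at all points $x+b_S$. Thus $\lambda\cdot F$ has one strict sign at these points for even $|S|$, and the opposite sign for odd $|S|$. Since $g$ is monotone, the values of $H$ for one parity all exceed its values for the other. This contradicts (1) and completes the proof of Theorem 1. ∎

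## 5 Proof of Theorem 2

The first ingredient is standard in one-dimensional dynamics, where its second part is a form of the real Koebe principle (de Melo and van Strien, 1993). Appendix B contains a proof.

**Lemma 9.** *Let $\sigma$ be rigid and $g$ a nonconstant chain. Then $g$ is $C^1$ with $g'\ne0$, and the following hold.*

1. *The function $|g'|$ is monotone on at least one half of any compact interval.*
2. *If $g(\mathbb R)\supset[-a,a]$, then $|(g^{-1})'|$ varies by a factor of at most $9$ on $[-a/2,a/2]$.*

The main ingredient extends identity (1) to two blocks. The identity holds at points that avoid any given small set and do not collapse together. The constant must not depend on the weights, since Lemma 7 shows how much can be gained from nearly singular matrices.

**Lemma 10.** *For each $d\ge3$, there is $c\in(0,1)$ with the following property. Let $\sigma$ be rigid, let $H:\mathbb R^d\to\mathbb R$ be a composition of two blocks of width $d$, and let $E$ be a Borel set with $|E|\le c$. Then there are points $x_S\in[0,1]^d\setminus E$, indexed by $S\subset[d]$, such that*
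$$\sum_{S\subset[d]}(-1)^{|S|}H(x_S)=0\qquad\text{and}\qquad|x_S-x_\emptyset|\ge c\ \text{ for all }S\ne\emptyset.$$

The proof is in Appendix C. We now construct a target whose values are too different in size to satisfy such an identity. Let $d=d_x=w_*$.

**Construction of the target.** Partition $[0,1]^d$ into $N^d$ equal cubic cells of diameter less than $c$, where $3dN^{-d}\le c/2$. On $2d_y$ *reference cells*, let $f^*$ take the values $\pm e_1,\dots,\pm e_{d_y}$. Call the other cells $C_1,\dots,C_M$.

Choose unit vectors $u_1,\dots,u_M\in\mathbb R^{d_y}$, any $d_y$ of which are linearly independent. By compactness, there is $\beta\in(0,1]$ such that, for every unit vector $\lambda$, at most $d_y-1$ indices satisfy $|\lambda\cdot u_k|<\beta$. Put
$$\Lambda=\frac{18\cdot2^d}{\beta},\qquad\eta=\frac{\beta\Lambda^{-M}}{36\cdot2^d},\qquad a=\frac1{2\sqrt d},$$
and let $f^*=\Lambda^{-k}u_k$ on $C_k$. Note that $\Lambda^{-1}+\eta\le a/2$.

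**The target cannot be approximated.** Suppose that $m_\sigma\le m_*$. Then there is a composition $F$ of $m_*+1$ blocks for which $Z=\{x\in[0,1]^d:|F(x)-f^*(x)|>\eta\}$ has measure less than $N^{-d}$. We can write $\lambda\cdot F=g\circ H$ with a unit vector $\lambda$, a chain $g$, and a composition $H$ of two blocks. This follows from Lemma 8 if $d_y=d$, and by taking $\lambda=e_1$ and $g=\iota$ if $d_y<d$.

No reference cell is contained in $Z$, so $g(\mathbb R)\supset[-a,a]$. By Lemma 9, some affine function $h$ of $g^{-1}$ satisfies $h(0)=0$ and $1\le h'\le9$ on $[-a/2,a/2]$.

Let $E$ be the union of $Z$, the reference cells, and the cells $C_k$ with $|\lambda\cdot u_k|<\beta$. Then $|E|\le c$. For the points of Lemma 10 we have $\sum_S(-1)^{|S|}h(\lambda\cdot F(x_S))=0$, and hence
$$\Big|\sum_S(-1)^{|S|}h(\lambda\cdot f^*(x_S))\Big|\le9\cdot2^d\eta=\tfrac14\beta\Lambda^{-M}.\tag{2}$$

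Grouping the points by cell, we write this sum as $\sum_kn_kh(\Lambda^{-k}\lambda\cdot u_k)$, where the $n_k$ are integers and $\sum_k|n_k|\le2^d$. Not all $n_k$ vanish, because $x_\emptyset$ is alone in its cell. Let $k$ be the least index with $n_k\ne0$. The absolute value of the sum is at least
$$\beta\Lambda^{-k}-9\cdot2^d\Lambda^{-k-1}=\tfrac12\beta\Lambda^{-k}\ge\tfrac12\beta\Lambda^{-M},$$
contradicting (2). Thus $m_\sigma\ge m_*+1$, and Theorem 1 gives equality. ∎

## 6 Conclusion

For piecewise $C^1$ squashable activation functions, universal approximation at width $\max\{d_x,d_y,2\}$ requires at most three non-diagonal matrices between hidden layers, and this constant is optimal. The required number separates ReLU, leaky-ReLU and tanh, although their minimum widths agree. We have not determined whether rigid functions need two or three mixing layers when $d_x<d_y<2d_x-2$. Our constructions also give no useful bounds on the depth or the size of the weights.

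## A Proofs of Lemmas 4 and 6

### A.1 Basic properties of generators

Let $\mathcal C(\mathcal K)$ be the closure of the chains in $C(\mathcal K)$. If $g\in\mathcal C(\mathcal K)$, $g(\mathcal K)\subset\mathcal K'$ and $h\in\mathcal C(\mathcal K')$, then $h\circ g\in\mathcal C(\mathcal K)$. Definition 4 is unchanged if we allow $g_\eta\in\mathcal C(\mathcal K)$. We use four properties.

**(W1)** *$\mathcal W(I)$ is a convex cone that contains the affine functions and is closed under locally uniform limits.* For sums, compose the two families of chains, using a slightly larger compact interval for the outer family. The other assertions follow directly from the definition.

**(W2)** *If $v\in\mathcal W(I)$, and a $C^1$ diffeomorphism $M:I'\to I$ and its inverse are locally uniform limits of chains, then $(v\circ M)/M'\in\mathcal W(I')$.* This follows by expanding $M^{-1}\circ g_\eta\circ M$ in $\eta$. It applies in particular to affine $M$.

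**(W3)** *If $v\in\mathcal W(\mathbb R)$ is $C^1$ and its flow from $\mathcal K$ exists on $[0,\tau]$, then the time-$\tau$ map lies in $\mathcal C(\mathcal K)$.* Indeed, the $n$-th iterate of $g_{\tau/n}$ is an Euler scheme with local error $o(1/n)$.

**(W4)** *If $k_n\in\mathcal C([0,1])$, $0<\delta_n\to0$, and $(k_n-\iota)/\delta_n\to v$ uniformly, then $v\in\mathcal W((0,1))$.* Given $\eta$, choose $n$ with $\delta_n\le\eta^2$ and iterate $k_n$ exactly $\lfloor\eta/\delta_n\rfloor$ times. Points of a compact subinterval move by $O(\eta)$, so they remain in $[0,1]$. By uniform continuity of $v$, the total displacement of $x$ is $\eta v(x)+o(\eta)$.

### A.2 Auxiliary lemmas

**Lemma 11.** *A piecewise $C^1$ squashable function $\sigma$ has a corner, or there is an open interval on which $\sigma$ is $C^1$, $\sigma'$ does not vanish, and $\sigma$ is not Möbius.*

*Proof.* Suppose that neither alternative holds. Let $J$ be a compact interval on which $\sigma$ is strictly monotone, and consider one of its $C^1$ pieces. In the interior of this piece, the set $\{\sigma'\ne0\}$ is nonempty, and $\sigma$ is Möbius on each component. The derivative of a Möbius function does not tend to zero at a finite point. So $\sigma'\neq0$ on the entire piece, including its endpoints. As there are no corners, $\sigma$ is $C^1$ with nonzero derivative on $J$, and hence is Möbius on $J$.

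A chain that is strictly increasing on $[-1,1]$ evaluates $\sigma$ only on intervals where $\sigma$ is injective. It is therefore Möbius on $[-1,1]$, and so is convex or concave there. Such a function cannot be within $1/10$ of $\mathrm{Step}$ at all four points $\pm1,\pm1/2$. This contradicts squashability. ∎

The next lemma extracts generators without assuming higher derivatives. It uses compactness in the Zygmund class.

**Lemma 12.** *Let $h_n\in\mathcal C([0,1])$ be non-affine $C^1$ functions with $h_n\to\iota$ in $C^1$. Then $\mathcal W((0,1))$ contains a non-affine function. If every $h_n$ fixes $0$, $1/2$ and $1$, then it contains a function that is not a polynomial of degree at most two.*

*Proof.* For $J=[a,b]\subset[0,1]$, put
$$D(h,J)=\frac{|h(a)-2h(\frac{a+b}2)+h(b)|}{b-a}.$$
The numbers $D_n=\sup_JD(h_n,J)$ are positive and tend to zero. Choose $J_n$ with $D(h_n,J_n)\ge\frac34D_n$. Choose an interval $[a_n,a_n+s_n]\subset[0,1]$ that contains $J_n$ and has length $s_n=\min\{1,2|J_n|\}$. The secant slope $\lambda_n$ of $h_n$ on this interval tends to one. Define
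$$k_n(x)=\frac{h_n(a_n+s_nx)-h_n(a_n)}{\lambda_ns_n},\qquad v_n=\frac{k_n-\iota}{D_n/\lambda_n}.$$
Then $v_n(0)=v_n(1)=0$, and $D(v_n,J)\le1$ for all $J$. The rescaled copy $J_n'$ of $J_n$ satisfies $|J'_n|\ge1/2$ and $D(v_n,J_n')\ge3/4$.

The piecewise linear interpolants of $v_n$ on the dyadic grids of levels $i$ and $i+1$ differ by at most $2^{-i-1}$. For each $i$, the sequence thus lies within $2^{-i}$ of a bounded subset of a finite-dimensional space, so it is precompact. Along a subsequence, $v_n\to v$ uniformly and $J_n'\to J'$. By (W4), $v\in\mathcal W((0,1))$. It is non-affine since $D(v,J')\ge3/4$.

Now assume that each $h_n$ fixes $0,1/2,1$. If $s_n=1$ infinitely often along the subsequence, then the nonzero function $v$ has three zeros and is not quadratic. Otherwise $|J'|=1/2$. A quadratic $v$ would then satisfy $D(v,[0,1])=2D(v,J')\ge3/2$, contradicting $D(v,[0,1])\le1$. ∎

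**Lemma 13.** *Let $k\ge2$. Suppose that $\mathcal W(\mathbb R)$ contains all polynomials of degree less than $k$, and that some $v\in\mathcal W((0,1))$ is not such a polynomial. Then $\mathcal W(\mathbb R)$ contains $x^k$ or $-x^k$.*

*Proof.* By (W1) and (W2), the convolution of $v$ with a nonnegative mollifier is a generator on a slightly smaller interval. For a sufficiently narrow mollifier, it is still not a polynomial of degree less than $k$. We may thus assume that $v$ is smooth and $v^{(k)}(z)\ne0$ for some $z$.

On any bounded interval, $x\mapsto v(z+rx)$ is a generator for small $r>0$. Subtract its Taylor polynomial of degree $k-1$, divide by $r^k$, and let $r\downarrow0$. By (W1), the limit $v^{(k)}(z)x^k/k!$ is a generator. ∎

### A.3 Proof of Lemma 6

The claim about sums is part of (W1). For density, we consider the two alternatives of Lemma 11.

**Case 1: $\sigma$ has a corner $z$.** As $r\downarrow0$, the chains $(\sigma(z+rx)-\sigma(z))/(r\sigma'(z+))$ converge locally uniformly to a leaky-ReLU with slope $\alpha\in(0,1)\cup(1,\infty)$. For each such fixed $\alpha$, width-one leaky-ReLU networks uniformly approximate every monotone continuous function on a compact interval (Duan et al., 2022, Section 2.3). So $\mathcal C(\mathcal K)$ contains all these functions. If $v\in C^1(\mathbb R)$, then $\iota+\eta v$ is monotone on $\mathcal K$ for small $\eta$. Hence $C^1(\mathbb R)\subset\mathcal W(\mathbb R)$.

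**Case 2: $\sigma$ is $C^1$ and not Möbius on an open interval where $\sigma'\ne0$.** This interval contains a point $z$ such that $\sigma$ is not Möbius on any neighborhood of $z$. Rescale the restriction of $\sigma$ to $[z-1/n,z+1/n]$ affinely into a map $h_n$ of $[0,1]$ that fixes the endpoints. Then $h_n\to\iota$ in $C^1$.

By Lemmas 12 and 13, one of $\pm x^2$ lies in $\mathcal W(\mathbb R)$. By (W2) with $M(x)=-x$, both do. Their flows give $x/(1-ax)\in\mathcal C(\mathcal K)$ whenever $1-ax>0$ on $\mathcal K$. Composing with affine maps, we see that every Möbius function is a uniform limit of chains on any compact interval avoiding its pole.

Let $M_n$ be the Möbius function that fixes $0,1$ and sends $h_n(1/2)$ to $1/2$. The maps $M_n\circ h_n$ are non-affine, fix $0,1/2,1$, and converge to $\iota$ in $C^1$. A second application of Lemmas 12 and 13 gives $sx^3\in\mathcal W(\mathbb R)$ for a sign $s$. Applying (W2) with $M(x)=1/(x-a)$, we obtain
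$$-\frac{s}{x-a}\in\mathcal W((a,\infty))\qquad\text{for every }a\in\mathbb R.\tag{3}$$

The differences of generators near $\mathcal K$ therefore include the span of the functions $1/(x-a)$ with $a<\min\mathcal K$. By differentiation in $a$, the closure of this span contains $(x-a)^{-k}$ for all $k\ge1$. It equals $C(\mathcal K)$ by the Stone–Weierstrass theorem. ∎

### A.4 Proof of Lemma 4

If $\sigma$ has a corner, Case 1 above shows that chains approximate all monotone continuous functions, so $\sigma$ is flexible.

Suppose that $\sigma$ is $C^3$ near $z$, with $\sigma'(z)\ne0$ and $\mathsf S\sigma(z)\ne0$. Then Case 2 applies, so Möbius functions are limits of chains. Put $h_r(x)=(\sigma(z+rx)-\sigma(z))/(r\sigma'(z))$ and $a=\sigma''(z)/(2\sigma'(z))$. Taylor's formula gives, locally uniformly,
$$\frac{h_r(x)}{1+arh_r(x)}=x+\frac{r^2}6\,\mathsf S\sigma(z)\,x^3+o(r^2).$$
Thus $\mathsf S\sigma(z)x^3\in\mathcal W(\mathbb R)$. If $\mathsf S\sigma$ takes both signs, then (3) holds for both signs $s$, and (W1) gives $\mathcal W(\mathbb R)=C(\mathbb R)$.

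As $\tau\to\infty$, the time-$\tau$ flow of $\sin(2\pi Nx)$ converges to $(k+\frac12)/N$ uniformly on $I_k$. By (W3) and an affine change of the output, $\sigma$ is flexible. ∎

## B Proof of Lemma 9

All weights of a nonconstant chain are nonzero, so $g'\ne0$. If $\sigma$ is smooth, the identity $\mathsf S(f\circ h)=(\mathsf Sf\circ h)(h')^2+\mathsf Sh$ gives $\mathsf Sg\le0$ and $\mathsf S(g^{-1})\ge0$. Equivalently, $|g'|^{-1/2}$ is convex and $|(g^{-1})'|^{-1/2}$ is concave.

In general, mollifying $(\sigma')^{-1/2}$ produces smooth rigid functions that converge to $\sigma$ locally in $C^1$. The corresponding chains and their inverses converge locally in $C^1$, so both properties persist.

A convex function is monotone on at least one half of any compact interval, which proves the first claim. A positive concave function on $[-a,a]$ varies by a factor of at most $3$ on $[-a/2,a/2]$, which proves the second. ∎

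## C Proof of Lemma 10

We reduce the problem to planes on which only two chains of the first block vary. For $\rho>0$, define the norm
$$\|(\alpha,\beta)\|_\rho=|\alpha+\beta|+|\alpha|/\rho.$$

**Lemma 14.** *For each $d\ge3$, there is $c_0>0$ with the following property. Let $L\ge1$, let $g_1,g_2\in C^1([0,L])$ have positive monotone derivatives, and put $G(s,t)=(g_1(s),g_2(t))$. Let $v_1,\dots,v_d\in\mathbb R^2\setminus\{0\}$, and let $D\subset[0,L]^2\times[0,1]$ be a Borel set with $|D|\le c_0L^2$. Then there are $\zeta\in\mathbb R$, vectors $b_j\in\mathbb Rv_j$, and points $P_S=(s_S,t_S)$ for $S\subset[d]$, such that*

1. *$(s_S,t_S,\zeta+s_S+t_S)\in([0,L]^2\times[0,1])\setminus D$,*
2. *$G(P_S)=G(P_\emptyset)+b_S$, and*
3. *$\|P_S-P_\emptyset\|_L\ge c_0$ for $S\ne\emptyset$.*

### C.1 Reduction to Lemma 14

Write
$$H(x)=\sum_{j=1}^dh_j(u_j\cdot\Phi(x)),\qquad\Phi(x)_i=\phi_i(\ell_i(x)),$$
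with linear functionals $\ell_i$ and chains $\phi_i,h_j$.

Suppose first that the $\ell_i$ are linearly dependent or some $\phi_i$ is constant. Then $H$ is invariant under translation along some unit vector $a$. Take $x_S=x+|S|a/(4d)$ with $x\in[1/4,3/4]^d$. If $c<4^{-d}$, a union bound shows that some choice of $x$ keeps all these points outside $E$.

Otherwise, choose unit vectors $a_i$ with $\ell_j(a_i)=0$ for $j\ne i$. They form a basis. Relabel so that $|a_1\cdot a_2|$ is the smallest of the three pairwise values for $a_1,a_2,a_3$. Choose signs so that $a_1\cdot a_2\ge0$ and $a_1\cdot a_3\ge0$. With $\theta=|a_1-a_2|\in(0,\sqrt2]$, we have $|a_1-a_3|\le\theta$ and $|a_2-a_3|\le2\theta$. Put $L=2/\theta$ and
$$X(s,t,z)=x^0+\frac{sa_1+ta_2+(z-s-t)a_3}{64},\qquad(s,t,z)\in[0,2L]^2\times[0,1].$$
This is where $d\ge3$ is needed: the vector $a_3$ lets $s$ and $t$ vary independently while $X$ stays in the cube.

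Indeed, $|X-x^0|\le13/64<1/4$. Averaging over $x^0\in[1/4,3/4]^d$, we find $x^0$ with $|X^{-1}(E)|\le2^{d+2}cL^2$. The first coordinate of $\Phi\circ X$ is a nonconstant chain in $s$, the second is a nonconstant chain in $t$, and the others depend only on $z-s-t$.

By Lemma 9, we can restrict each of $s,t$ to a half of $[0,2L]$ on which the corresponding chain has monotone derivative. Translate these halves to $[0,L]$, and change the signs of the two chains if necessary, absorbing the signs into the $u_j$. Call the resulting increasing functions $g_1,g_2$.

Choose $v_j\ne0$ orthogonal to $(u_{j,1},u_{j,2})$. For $c\le2^{-d-2}c_0$, Lemma 14 applies to the restricted set $D=X^{-1}(E)$. Put $x_S=X(s_S,t_S,\zeta+s_S+t_S)$. These points lie in $[0,1]^d\setminus E$. The value $u_j\cdot\Phi(x_S)$ is unchanged when $j$ is added to $S$, so $\sum_S(-1)^{|S|}H(x_S)=0$.

Finally, $a_1+a_2$ and $a_1-a_2$ are orthogonal, and $|a_1+a_2|^2\ge2$. Hence
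$$|\alpha a_1+\beta a_2|^2\ge\frac{(\alpha+\beta)^2}2+\frac{(\alpha-\beta)^2}{L^2},$$
which gives
$$\|(\alpha,\beta)\|_L\le\frac32|\alpha+\beta|+\frac{|\alpha-\beta|}{2L}\le3|\alpha a_1+\beta a_2|.$$
Thus $|x_S-x_\emptyset|\ge c_0/192$ for $S\ne\emptyset$. Taking $c$ small in terms of $d$ proves Lemma 10. ∎

### C.2 Proof of Lemma 14

Put
$$n=6d,\qquad\gamma=2^{-d-5},\qquad T=d\gamma^{-d-2}.$$
The constants $K,\kappa,\delta,r$ below also depend only on $d$, and $c_0$ is chosen last. Once $\zeta$ is fixed, we call $(s,t)$ *bad* if $(s,t,\zeta+s+t)\in D$.

**An averaging principle.** Let $U,B\subset\mathbb R^2$ be compact sets of positive area. Suppose that $U+B\subset V\subset[0,L]^2$ and that $|\alpha+\beta|\le1/4$ on $B$. Then there are $P'\in U$ and $\zeta$ such that $\zeta+s+t\in[0,1]$ on $P'+B$, and the proportion of bad points in $P'+B$ is at most
$$\frac{2\,|D\cap(V\times[0,1])|}{|U|}.\tag{4}$$
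To see this, choose $P'=(s',t')\in U$ and $z'\in[1/4,3/4]$ independently and uniformly, and let $\zeta=z'-s'-t'$. For each $(\alpha,\beta)\in B$, the point $(s'+\alpha,t'+\beta,z'+\alpha+\beta)$ is uniform on a subset of $V\times[0,1]$ of volume $|U|/2$. So (4) bounds the expected proportion.

**Choice of a square.** Write $v_j=(p_j,q_j)$, and let
$$k_j(s,t)=\frac{|q_j|\,g_1'(s)}{|p_j|\,g_2'(t)}\in[0,\infty].$$
This is the absolute slope of the direction $v_j$ pulled back by $G$. It is monotone in each variable.

Divide $[0,L]^2$ into $n^2$ equal closed squares. They form $2n-1$ diagonal sequences along which the maximum of $k_j$ on one square is its minimum on the next. So $k_j$ takes values strictly on both sides of a given threshold in at most $2n-1$ squares. Since $3d(2n-1)<n^2$, there is a square $Q$ such that each $k_j(Q)$ lies in one of
$$[0,1/T],\qquad[1/T,1],\qquad[1,T],\qquad[T,\infty].$$
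Let $J=\{j:k_j(Q)\subset[1/T,T]\}$.

**Case 1: $J$ is empty.** Call $j$ *horizontal* if $k_j\le1/T$ on $Q$, and *vertical* otherwise. The derivatives $g_i'$ may vary by arbitrarily large factors, so we rely on convexity.

Let $r=1/(2n)$. Apply (4) with $U$ the lower left quarter of $Q$, $B=[0,r]^2$ and $V=Q$. We obtain $\zeta$ and a square $R\subset Q$ of side $r$ in which the proportion of bad points is at most $8n^2c_0$.

After translating and reflecting coordinates in the domain and range of $G$, we may assume that $R=[0,r]^2$ and that $g_1,g_2$ are increasing, convex and zero at $0$. In particular, they are superadditive. We transport the bad set and the $v_j$ accordingly. For the separation we will bound $\big||s_S-s_\emptyset|-|t_S-t_\emptyset|\big|$ from below. This quantity is unaffected by the reflections and is at most $\|P_S-P_\emptyset\|_L$.

Put $r_i=r\gamma^i$. For $i\in[d+1]$, draw $\alpha_i,\beta_i$ independently and uniformly from $[r_i,2r_i]$. For horizontal $j$, let $b_j$ be the multiple of $v_j$ with first coordinate $g_1(\alpha_j)$. Its second coordinate has absolute value at most
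$$|q_j/p_j|\,r\max_{[0,r]}g_1'\le\frac rT\min_{[0,r]}g_2'\le\frac{g_2(r_{d+2})}d.$$
For vertical $j$, let $b_j$ be the multiple of $v_j$ with second coordinate $g_2(\beta_j)$. Its first coordinate satisfies the symmetric bound. Let
$$y=\big(g_1(\alpha_{d+1})+g_1(r_{d+2}),\ g_2(\beta_{d+1})+g_2(r_{d+2})\big).$$

Fix $S$. Let $i$ be the least horizontal index in $S$ and $l$ the least vertical index, using $d+1$ if there is none. The first coordinate of $y+b_S$ is at least $g_1(\alpha_i)$. By superadditivity, it is at most
$$g_1(\alpha_i)+\sum_{i<j\le d+1}g_1(\alpha_j)+2g_1(r_{d+2})\le g_1(\alpha_i+4\gamma r_i).$$
The same reasoning applies to the second coordinate. Therefore $P_S=G^{-1}(y+b_S)$ exists in $R$, and
$$0\le s_S-\alpha_i\le4\gamma r_i,\qquad0\le t_S-\beta_l\le4\gamma r_l.\tag{5}$$

We now bound the probability that $P_S$ is bad. Condition on all variables except $\alpha_i,\beta_l$. The $C^1$ map $(\alpha_i,\beta_l)\mapsto P_S$ has Jacobian determinant
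$$(1-\omega)\,\frac{g_1'(\alpha_i)\,g_2'(\beta_l)}{g_1'(s_S)\,g_2'(t_S)},$$
where $\omega=q_ip_l/(p_iq_l)$ if $i,l\le d$, and $\omega=0$ otherwise. We have $|\omega|\le T^{-2}$. By (5) and convexity, the determinant has absolute value at most $1+T^{-2}$.

By (5) and the Poincaré–Miranda theorem, the image of this map contains the rectangle
$$[(1+4\gamma)r_i,2r_i]\times[(1+4\gamma)r_l,2r_l].$$
The points of this rectangle that are not bad have area at least $(1-8\gamma-8n^2c_0\gamma^{-2d-2})r_ir_l$. The map enlarges areas by a factor of at most $1+T^{-2}$. Hence, for small $c_0$,
$$\Pr(P_S\text{ is bad})\le8\gamma+8n^2c_0\gamma^{-2d-2}+T^{-2}<2^{-d}.$$
For some outcome, no $P_S$ is bad. This gives the first two conclusions.

For the third, let $S\ne\emptyset$ and $j=\min S$. By symmetry, assume that $j$ is horizontal. By (5), $s_S\ge r_j$ and $s_\emptyset,t_\emptyset,t_S\in[0,3r_{j+1}]$. Thus
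$$|s_S-s_\emptyset|-|t_S-t_\emptyset|\ge(1-6\gamma)r_j\ge r_d/2.$$

**Case 2: $J$ is nonempty.** Here we find a parallelogram on which $G$ is almost affine. For $j\in J$, define on $Q$
$$\rho_j=\frac1{|k_j-1|+1/L}\in[1/T,L].$$
Since $k_j-1$ does not change sign on $Q$, the function $\rho_j$ is monotone in each variable.

Let $Q_h(P)$ be the square with center $P$ and side $2h$. We claim that, for large $K=K(d)$, there is a point $P=(s_0,t_0)$ at distance at least $L/(4n)$ from the complement of $Q$ such that, whenever $Q_h(P)\subset Q$,
$$\operatorname*{osc}_{Q_h(P)}\rho_j\le Kh\quad(j\in J),\qquad|D\cap(Q_h(P)\times[0,1])|\le Kc_0|Q_h(P)|.\tag{6}$$

Indeed, the oscillation of $\rho_j$ on a square is its variation along a diagonal of fixed direction. On each line in that direction, $\rho_j$ is monotone with total variation at most $L$. Apply the Hardy–Littlewood weak-type inequality to the variation measure on each line, and then Fubini's theorem. For each $j$, the centers violating the first bound have area $O(L^2/K)$. The same inequality in the plane, applied to $(s,t)\mapsto|\{z:(s,t,z)\in D\}|$, gives this estimate for the second bound. The admissible centers have area $L^2/(4n^2)$, so the claim follows.

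Let $j_0\in J$ maximize $\rho_j(P)$, and put $\rho=\rho_{j_0}(P)$. Set
$$\delta=\frac1{36T},\qquad\kappa=\min\Big\{\frac1{4n},\ \frac{\delta}{2KT(T+2)}\Big\},\qquad h=\kappa\rho.$$
Then $Q_h(P)\subset Q$. On this square, (6) gives $|\rho_{j_0}-\rho|\le K\kappa\rho\le\rho/2$, and so
$$|k_{j_0}-k_{j_0}(P)|=|1/\rho_{j_0}-1/\rho|\le2K\kappa/\rho.$$
Since $k_{j_0}\ge1/T$, varying one coordinate at a time shows that $g_1'(s)/g_1'(s_0)$ and $g_2'(t)/g_2'(t_0)$ are both within $2KT\kappa/\rho$ of one.

Define $\Psi(s,t)=\big(g_1(s)/g_1'(s_0),\ g_2(t)/g_2'(t_0)\big)$, with Jacobian matrix $\Psi'$. Using $1/\rho\le T$, we obtain on $Q_h(P)$
$$\|(\Psi'-\mathrm{Id})(\alpha,\beta)\|_\rho\le\frac{2KT\kappa}\rho\big((T+2)|\alpha|+|\alpha+\beta|\big)\le\delta\|(\alpha,\beta)\|_\rho.\tag{7}$$

Let $B$ be the closed $\|\cdot\|_\rho$-ball of radius $r=\kappa/(2T+2)$ about zero. Then $B\subset[-h/2,h/2]^2$. Apply (4) with $U=Q_{h/2}(P)$ and $V=Q_h(P)$. By (6), we obtain $\zeta$ and $P'$ such that the proportion of bad points in $P'+B$ is at most $8Kc_0$. By (7), $\Psi$ is injective on $P'+B$ and enlarges areas by a factor of at most $4$. By the contraction principle, its image contains $\Psi(P')+\frac12B$.

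Let $\tilde b_j$ be parallel to $(p_j/g_1'(s_0),\,q_j/g_2'(t_0))$, with $\|\tilde b_j\|_\rho=r\delta^j$. Choose $y$ uniformly in $\Psi(P')+\frac14B$. Every $y+\tilde b_S$ lies in $\Psi(P')+\frac12B$, so we can define $P_S=\Psi^{-1}(y+\tilde b_S)\in P'+B$. Each $P_S$ is bad with probability at most $16\cdot4\cdot8Kc_0$, which is less than $2^{-d}$ for small $c_0$. We fix an outcome with no bad point. Undoing the diagonal rescaling in $\Psi$ gives the first two conclusions.

It remains to prove the separation. Write $\tilde b_j=(\alpha,\beta)$. If $\alpha\ne0$, then $|\alpha+\beta|\ge|k_j(P)-1||\alpha|$. For $j\in J$, this gives $|\alpha|/\rho\le|\alpha|/\rho_j(P)\le\|\tilde b_j\|_L$. For $j\notin J$, it gives $|\alpha|/\rho\le T|\alpha|\le2T|\alpha+\beta|$. In all cases, including $\alpha=0$,
$$\|\tilde b_j\|_L\ge\frac{r\delta^j}{3T}.$$

Let $S\ne\emptyset$ and $j=\min S$. Then $\|\tilde b_S-\tilde b_j\|_\rho\le2r\delta^{j+1}$. By (7), we have $\|P_S-P_\emptyset\|_\rho\le2\|\tilde b_S\|_\rho\le4r\delta^j$, and therefore $\|P_S-P_\emptyset-\tilde b_S\|_\rho\le4r\delta^{j+1}$. Since $\|\cdot\|_L\le\|\cdot\|_\rho$, we conclude that
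$$\|P_S-P_\emptyset\|_L\ge\Big(\frac1{3T}-6\delta\Big)r\delta^j\ge\frac{r\delta^d}{6T}.$$

In both cases the separation is bounded below in terms of $d$ alone. Choosing $c_0$ sufficiently small completes the proof. ∎
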